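# Routing Can Replace Synchronization in Stream Learning Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a source that routes a stream of $N$ data points to $M$ computation nodes, each running stochastic gradient descent (SGD) on its own copy of a model. The copies drift apart, and the standard remedy is to average them periodically. Existing routing policies decide only how many data points each node receives. Under any such policy, averaging only at the end leaves a worst-case error of order $K^{-1/2}$, where $K=N/M$, so that $M$ nodes do no better than one.**

**In this paper, we show that routing can do the work of averaging. We propose a policy that offers each data point to two nodes and favors the one whose model has the higher loss on it. The nodes run unmodified SGD and never exchange a model or a gradient. For convex Lipschitz losses whose expectation has bounded Hessian trace, each node's own model attains error $\tilde O(N^{-1/2}+K^{-2/3})$, in any dimension. This is the optimal centralized rate for up to about $N^{1/4}$ nodes. We then prove that the policy is optimal up to a logarithmic factor. No routing policy does better, even if it sees the whole stream in advance and the nodes average after every second step. Finally, we show that the policy operates under arbitrary arrival processes, with a queueing delay at the nodes that does not grow with the size of the system.**

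## I. Introduction

In a stream learning system, training data is generated at a source, routed to parallel computation nodes, and discarded once it has been used. Fu and Modiano [1] asked how the routing policy affects learning in such a system, and which policy is best. They took local SGD as the learning algorithm, so that the nodes average their models every $C$ steps. They bounded the optimization error in terms of the data rates of the nodes and chose the rates that minimize the bound.

The policies in [1] are *blind*: they determine how much data a node receives, but not which data. Under blind routing, only averaging keeps the local models together, and the known error bounds deteriorate as $C$ grows [1]–[4]. However, a stream learning system has a freedom that systems with pre-placed data lack. It can choose the destination of each individual data point.

In this paper, we determine what this freedom is worth. Our policy, Join-the-Higher-Loss (JHL), shows each data point to two random nodes. Both evaluate their loss on it. A coin biased toward the higher loss then selects the node that takes the gradient step. The two nodes exchange one number and one bit. With $N$ data points in total and $K$ per node, our results are as follows:

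- We prove that for every data sequence and all convex Lipschitz losses, the nodes under JHL satisfy, on average, the regret bound of one machine that processes the *entire* stream. The additional cost is that of a Gaussian perturbation with a standard deviation of about one SGD step.
- For i.i.d. data and bounded Hessian trace, we deduce that each node has error $\tilde O(N^{-1/2}+K^{-2/3})$ without any synchronization. The result covers logistic regression and, under a margin density condition, the Support Vector Machine (SVM).
- We prove a matching lower bound for all routing policies and all averaging intervals $C\ge2$. Blind policies incur the larger term $\min\{C^{1/3}K^{-2/3},K^{-1/2}\}$.
- We show that momentum, acceleration and other step-size rules cannot improve the exponent $2/3$ for nodes that do not exchange vectors.

Several earlier ideas enter our work. The linear bias of the coin and the comparison with a Gaussian in the convex order come from the self-balancing walk of Alweiss, Liu and Sawhney [5], which assigns signs to a fixed sequence of vectors. The closest uses of vector balancing in learning are GraB [6] and CD-GraB [7]. They use gradient vectors to reorder a stored data set between epochs, and CD-GraB averages gradients at every step. Sampling two nodes is borrowed from load balancing [8], [9]. Selection by high loss appears in [10], where it chooses the clients that update one shared model. Codistillation [11] and random projections [12] avoid sending whole models by changing the update rule. To our knowledge, it has not been shown before that the assignment of data alone can keep SGD processes together.

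For blind routing with equal rates and smooth losses, the sharp rate of local SGD is due to [3], [4], and our lower bound builds on the iterate bias studied there. The lower bound of [13] on communication *rounds* does not apply to JHL, which exchanges scalars frequently.

Section II describes the model. Section III presents JHL and bounds its error. Section IV proves the lower bounds and establishes optimality. Section V treats queueing and stochastic arrivals, and Section VI concludes.

## II. Model and Problem Formulation

### A. Machine Learning Task

The task is to minimize $F(w):=\mathbb E_{x\sim\mathcal D}[f(w,x)]$ over $w\in\mathbb R^d$, using i.i.d. data points from an unknown distribution $\mathcal D$ and starting from $w_0$. We write $\nabla f$ for a fixed choice of subgradient in $w$. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$ and $\gamma$ is a standard normal scalar, both independent of everything else.

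**Assumption 1.** *For every $x$, $f(\cdot,x)$ is convex and $G$-Lipschitz. The function $F$ has a minimizer $w^*$ with $\|w^*-w_0\|\le D$.*

**Assumption 2** (Curvature)**.** *There is a $\tau>0$ such that $\mathbb E F(w+sZ)-F(w)\le \tau s^2/2$ for all $w$ and all $s>0$.*

Assumption 2 holds if $\nabla F$ is Lipschitz and $\operatorname{tr}\nabla^2F\le\tau$ almost everywhere. For logistic regression with features of norm at most $G$, we may take $\tau=G^2/4$ in every dimension.

The individual losses need not be smooth. Consider the SVM loss $t_+$, where $t=1-y\langle w,\theta\rangle$, $y=\pm1$ and $\|\theta\|\le G$. Suppose that $\mathbb P(|t|\le\delta)\le\rho\delta$ for all $w$ and $\delta>0$. Then
$$\mathbb EF(w+sZ)-F(w)\le\mathbb E(sG\gamma-|t|)_+\le\rho s^2G^2/4,$$
so we may take $\tau=\rho G^2/2$.

### B. Stream Learning System

*1) Network Component:* As in [1], the source generates $\lambda$ data points per time slot, each of the $M\ge2$ nodes can handle $\mu$ data points per slot, and $\lambda\le M\mu$. We add one capability. A data point may be shown to two nodes, which evaluate their losses on it before one of them computes a gradient. This counts against the capacity of both nodes, and the time for the exchange is included in the service time $1/\mu$.

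The permitted pairs are the edges of a connected regular *pairing graph*. Let $P$ be its random-walk matrix, let $L=I-P$, and let $L^+$ be the pseudoinverse of $L$. Define
$$R:=\max\{1,\ \max_m L^+_{mm}\}.$$
The complete graph has $R=1$. Expanders, even of degree three, have $R=O(1)$.

*2) Underlying Algorithm:* The nodes run local SGD. Unlike [1], we use a constant step size and no projections.

**Definition 1** (Local SGD)**.** *All nodes start at $w_0$. In a step, a node applies $w\leftarrow w-\eta\nabla f(w,x)$ with a data point that it has not used before. In an averaging operation, some nodes replace their iterates by a convex combination of current iterates. An execution has interval $C\in\{1,2,\dots,\infty\}$ if every iterate entering an average has taken either no steps or at least $C$ steps since it was initialized or last replaced. It has depth $K$ if no iterate results from a chain of more than $K$ steps. Its output $\bar w$ is any convex combination of iterates.*

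An execution lasting $T$ slots has depth $\mu T$. An execution that never averages has every interval $C$.

We let the routing policy choose the whole schedule, that is, the assignment of data points, the averaging operations and the output weights. The policy is *blind* if the schedule is independent of the values of the data points. The static policies and the Priority-K policy of [1] are blind.

### C. Performance Metric

**Definition 2** (Errors)**.** *The optimization error is $\mathbb EF(\bar w)-F(w^*)$. If each node $m$ in use outputs a convex combination $\bar w^{(m)}$ of its own iterates, the node error is the mean of $\mathbb EF(\bar w^{(m)})-F(w^*)$ over these nodes.*

By convexity, the node error is at least the optimization error of the mean of the $\bar w^{(m)}$. We bound the node error from above and the optimization error from below, so our characterization applies to both.

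## III. Influence of Loss-Aware Routing

In this section, we present the policy and bound its error after $N$ data points. For a gain $\beta>0$, let $\phi(\delta)$ be $\beta\delta$ truncated to the interval $[-\frac12,\frac12]$.

**Algorithm 1** Join-the-Higher-Loss (JHL)

> **Input:** Step size $\eta$, gain $\beta$.
>
> **Initialize:** $w^{(m)}_1=w_0$ for every $m$.
>
> **for** $n=1,\dots,N$ **do**
> 1. Draw a uniform node $A$ and a uniform neighbor $B$ of $A$. Send $x_n$ and its index $n$ to both.
> 2. Set $\delta:=f(w_n^{(A)},x_n)-f(w_n^{(B)},x_n)$.
> 3. Set $J_n:=A$ with probability $(1+\phi(\delta))/2$, and $J_n:=B$ otherwise.
> 4. Node $J_n$ takes an SGD step on $x_n$. All other iterates stay unchanged.
>
> **Output of node $m$:** $\bar w^{(m)}:=\frac1N\sum_{n=1}^N w_n^{(m)}$.

### A. Intuition – Losses Reveal Disagreement

Suppose that there are two nodes and that the losses are linear, $f(w,x_n)=\langle\xi_n,w\rangle$. The difference $\Delta$ between the two models changes by $\pm\eta\xi_n$, and the router picks the sign. With random signs, $\Delta$ performs a random walk. The difference of the two losses, however, is $\langle\xi_n,\Delta\rangle$. This is exactly the number that the self-balancing walk [5] needs in order to keep $\Delta$ of size $\tilde O(\eta G)$ in every fixed direction.

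The norm of $\Delta$ may still grow like $\eta G\sqrt n$, as it must when the $\xi_n$ are orthogonal. The usual analysis through the distance between local models therefore sees no gain. The gain is that $\Delta$ is spread over many directions, while the total curvature of $F$ over all directions is at most $\tau$.

Nonlinear losses raise two difficulties. First, the gradients depend on earlier routing decisions, and balancing is impossible for general adaptively chosen vectors. Second, selection by loss makes the gradients biased. We handle the first by balancing the gradients of a fictitious serial SGD run, which do not depend on the routing. We handle the second by showing that the bias has a favorable sign.

### B. Upper Bound on Optimization Error

Write $f_n=f(\cdot,x_n)$. The fictitious run is SGD on the whole stream with step size $\eta/M$:
$$v_1=w_0,\qquad \xi_n=\nabla f_n(v_n),\qquad v_{n+1}=v_n-\frac\eta M\xi_n .$$
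It appears only in the analysis. For $N\ge M$ and any $\eta>0$, we set
$$\Lambda=5\ln(3N),\qquad \beta=\frac1{40R\Lambda\eta G^2},\qquad s=104R\eta G\sqrt\Lambda. \tag{1}$$

**Theorem 1.** *Let $f_1,\dots,f_N$ be any fixed convex $G$-Lipschitz functions, and let $\omega_n:=\mathbb Ef_n(v_n+sZ)-f_n(v_n)$. Under JHL, for every $w^\circ\in\mathbb R^d$,*
$$\mathbb E\sum_{n=1}^N\Big[\frac1M\sum_{m=1}^Mf_n(w_n^{(m)})-f_n(w^\circ)\Big]\le\frac{M\|w^\circ-w_0\|^2}{2\eta}+\frac{\eta G^2(N+1)}{2M}+\frac32\sum_{n=1}^N\omega_n .$$

We prove the theorem in Section III-C. For i.i.d. data it has the following consequence.

**Corollary 1.** *Under Assumptions 1 and 2, let*
$$\eta=\min\Big\{\frac{MD}{G\sqrt N},\ \frac1{30}\Big(\frac{MD^2}{\tau R^2\Lambda G^2N}\Big)^{1/3}\Big\}.$$
*Then the node error of JHL is at most*
$$\Big(1+\frac1N\Big)\frac{GD}{\sqrt N}+25\Big(\frac{\tau R^2G^2D^4\Lambda}{(N/M)^2}\Big)^{1/3}.$$

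*Proof.* Apply Theorem 1 conditionally on the data, with $w^\circ=w^*$. Both $v_n$ and $w_n^{(m)}$ are independent of $x_n$. Hence $\mathbb E\omega_n\le\tau s^2/2$ and $\mathbb Ef_n(w_n^{(m)})=\mathbb EF(w_n^{(m)})$. By Jensen's inequality, the node error is at most
$$\frac{MD^2}{2\eta N}+\frac{\eta G^2(N+1)}{2MN}+8112\,\tau R^2\Lambda\eta^2G^2. \tag{2}$$
Substituting $\eta$ gives the claim. ∎

**Remark:** (i). The first two terms of Theorem 1 are the standard regret bound of the serial run, with $N+1$ in place of $N$. The theorem holds for arbitrary sequences, so it also covers correlated and drifting streams.

(ii). On the complete graph, all nodes have the same expected error by symmetry. Fix $G,D,\tau$ and let $M=o(N^{1/4}/\sqrt{\log N})$. Then *every* node has error at most $(1+o(1))GD/\sqrt N$, although it sees only about a fraction $2/M$ of the data.

(iii). Without Assumption 2, let $G_0$ be the Lipschitz constant of $F$. Then $\mathbb E\omega_n\le G_0s\sqrt d$, and the last term of (2) becomes $156R\eta G_0G\sqrt{d\Lambda}$. This has the form of the drift term in [1, Theorem 1], with the averaging interval replaced by $O(R\sqrt{d\log N})$.

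### C. Proof of Theorem 1

Suppose that the nodes have losses $\ell\in\mathbb R^M$ on the current data point. Since $P$ is symmetric and $\phi$ is odd, node $m$ is selected with probability
$$\pi_m(\ell)=\frac1M\Big(1+\sum_kP_{mk}\,\phi(\ell_m-\ell_k)\Big).$$

**Lemma 1.** *(a) We have $\frac1{2M}\le\pi_m(\ell)\le\frac3{2M}$, and adding a constant to all entries of $\ell$ does not change $\pi(\ell)$.*

*(b) If $\|\ell\|_\infty\le\frac1{4\beta}$, then $\pi(\ell)=(\mathbf 1+\beta L\ell)/M$.*

*(c) For all $\ell,\ell'$, we have $\langle\pi(\ell)-\pi(\ell'),\ell-\ell'\rangle\ge\frac M{2\beta}\|\pi(\ell)-\pi(\ell')\|^2$.*

*Proof.* Parts (a) and (b) follow from the definition. For (c), let $d_{mk}=\phi(\ell_m-\ell_k)-\phi(\ell'_m-\ell'_k)$, so that $d_{mk}=-d_{km}$. Since $\phi$ is nondecreasing and $\beta$-Lipschitz, the inner product equals
$$\frac1{2M}\sum_{m,k}P_{mk}d_{mk}\big[(\ell_m-\ell_k)-(\ell'_m-\ell'_k)\big]\ge\frac1{2M\beta}\sum_{m,k}P_{mk}d_{mk}^2 .$$
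By Jensen's inequality, $\|\pi(\ell)-\pi(\ell')\|^2\le M^{-2}\sum_{m,k}P_{mk}d_{mk}^2$. ∎

Let $p_n$ be the distribution of $J_n$ given the first $n-1$ steps. We define auxiliary vectors by $z_1^{(m)}=0$ and
$$z_{n+1}^{(m)}=z_n^{(m)}-\eta\big(\mathbb 1\{J_n=m\}-p_{n,m}\big)\xi_n-\eta\Big(q_{n,m}-\frac1M\Big)\xi_n, \tag{3}$$
where $q_n=\pi(\zeta_n)$ and $\zeta_{n,m}=\langle\xi_n,z_n^{(m)}\rangle$. Note that $\sum_mz_n^{(m)}=0$.

This process receives the true routing noise, but it is pulled back as if the losses were linear. We will subtract it from the iterates. Removing a linear noise-driven part before an energy estimate is a device from stochastic partial differential equations [14].

We use two standard inequalities.

- *Freedman's inequality* [15]. Suppose a martingale starts at zero, has increments of absolute value at most $\Gamma_0$, and has conditional variances summing to at most $\sigma^2$. Then its final value $S$ satisfies $\mathbb P(|S|\ge t)\le2\exp\big(-t^2/(2\sigma^2+2\Gamma_0t/3)\big)$.
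- *Matrix Chernoff bound* [16]. Let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le\Gamma_0$ and $\|\sum_j\mathbb EX_j\|\le\nu$. Then $\mathbb P(\|\sum_jX_j\|\ge3\nu/2)\le ke^{-\nu/(10\Gamma_0)}$.

**Lemma 2** (Gaussian comparison)**.** *Let $\Psi:\mathbb R^d\to[0,\infty)$ be convex and $\Gamma$-Lipschitz, with $\Psi(0)=0$. For all $m$ and all $n\le N$,*
$$\mathbb E\Psi(z_n^{(m)})\le\mathbb E\Psi(sZ/4)+\frac{\Gamma\eta G}{30N^2}.$$

*Proof.* *Step 1: a linear process.* Let $\kappa=\eta\beta/M$, so that $\kappa G^2\le1/4$. On $M\times d$ matrices, define
$$\mathcal T_jU=U-\kappa LU\xi_j\xi_j^{\mathrm T}.$$
Since $0\preceq L\preceq2I$, the map $\mathcal T_j$ is a self-adjoint contraction in the Frobenius norm. It also preserves zero column sums. With $e_k$ denoting the unit vectors of $\mathbb R^M$, define
$$\tilde{\mathbf z}_1=0,\qquad\tilde{\mathbf z}_{j+1}=\mathcal T_j\tilde{\mathbf z}_j-\eta(e_{J_j}-p_j)\xi_j^{\mathrm T},$$
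and let $\tilde z_j^{(m)}$ be the rows of $\tilde{\mathbf z}_j$. By Lemma 1(b) and induction, $\tilde z_n^{(m)}=z_n^{(m)}$ for all $m$ as long as $\|\tilde{\mathbf z}_j\xi_j\|_\infty\le\frac1{4\beta}$ for all $j<n$.

Fix $n$ and $m$. For $a\in\mathbb R^d$, put $U_n=(e_m-\mathbf 1/M)a^{\mathrm T}$ and $U_j=\mathcal T_jU_{j+1}$ for $j<n$. These matrices are linear in $a$, so we can define vectors $c_{jk}\in\mathbb R^d$ by
$$\langle a,c_{jk}\rangle=-\eta\,(U_{j+1}\xi_j)_k .$$
The $c_{jk}$ are deterministic, lie in the span of $\xi_1,\dots,\xi_N$, and have norm at most $\eta G$. Unrolling the recursion in $\langle a,\tilde z_n^{(m)}\rangle=\langle U_n,\tilde{\mathbf z}_n\rangle$ gives
$$\tilde z_n^{(m)}=\sum_{j<n}\Big(c_{jJ_j}-\sum_kp_{j,k}c_{jk}\Big). \tag{4}$$

Let $Q(U)=\operatorname{tr}(U^{\mathrm T}L^+U)\ge0$. If $U$ has zero column sums, then
$$Q(\mathcal T_jU)=Q(U)-2\kappa\|U\xi_j\|^2+\kappa^2\|\xi_j\|^2(U\xi_j)^{\mathrm T}L(U\xi_j)\le Q(U)-\tfrac32\kappa\|U\xi_j\|^2 .$$
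We have $Q(U_n)\le R\|a\|^2$. Summing over $j$ therefore yields
$$\frac1M\sum_{j<n}\sum_kc_{jk}c_{jk}^{\mathrm T}\preceq\nu I,\qquad\nu:=\frac{2\eta R}{3\beta}=\frac{80}3R^2\Lambda\eta^2G^2. \tag{5}$$

*Step 2: the two processes rarely differ.* By (4), $\langle\xi_n,\tilde z_n^{(m)}\rangle$ is a sum of martingale differences bounded by $2\eta G^2$. By (5) and Lemma 1(a), their conditional variances sum to at most $\eta RG^2/\beta$. Freedman's inequality gives
$$\mathbb P\Big(|\langle\xi_n,\tilde z_n^{(m)}\rangle|>\frac1{4\beta}\Big)\le2\exp\Big(-\frac3{112\beta R\eta G^2}\Big)\le2e^{-\Lambda}.$$
By a union bound over nodes and times, the two processes agree except with probability $2N^2e^{-\Lambda}$. Moreover, (3) implies $\|z_n^{(m)}\|\le2\eta GN$. Thus
$$\mathbb E\Psi(z_n^{(m)})\le\mathbb E\Psi(\tilde z_n^{(m)})+4\Gamma\eta GN^3e^{-\Lambda}. \tag{6}$$

*Step 3: passing to independent terms.* For a convex function $g$, let $\hat g(c)=\frac12[g(c)+g(-c)]-g(0)$. This function is even, convex and nonnegative, and it vanishes at zero. Let $J$ have a distribution $p$ with all $p_k\le\frac3{2M}$, and let $c_1,\dots,c_M$ be fixed vectors. Then
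$$\begin{aligned}
\mathbb Eg(c_J-\mathbb Ec_J)&\le\tfrac12\mathbb Eg(2c_J)+\tfrac12\mathbb Eg(-2c_J)=g(0)+\sum_kp_k\hat g(2c_k)\\
&\le g(0)+\frac1M\sum_k\hat g(3c_k)\le\frac1M\sum_k\mathbb Eg(4\gamma c_k).
\end{aligned}$$
The last step uses Jensen's inequality and $\mathbb E|\gamma|\ge3/4$.

Apply this to the terms of (4) from last to first. At each stage, condition on the earlier steps and average over the terms already replaced. We obtain
$$\mathbb E\Psi(\tilde z_n^{(m)})\le\mathbb E\Psi\Big(4\sum_{j<n}\gamma_jc_{jI_j}\Big), \tag{7}$$
where the $I_j$ are uniform nodes, the $\gamma_j$ are standard normal, and all of them are independent.

*Step 4: bounding the covariance.* Given the $I_j$, the vector on the right of (7) is a centered Gaussian with covariance $16S$, where $S=\sum_jc_{jI_j}c_{jI_j}^{\mathrm T}$. Apply the matrix Chernoff bound on the span of the $\xi_j$, using (5). Except with probability $Ne^{-\Lambda}$,
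$$16S\preceq24\nu I\preceq(s/4)^2I.$$
In that case, adding an independent centered Gaussian turns the vector into a copy of $sZ/4$. By Jensen's inequality, the conditional expectation of $\Psi$ is then at most $\mathbb E\Psi(sZ/4)$. In the exceptional case, it is at most $4\Gamma\sqrt{\operatorname{tr}S}\le4\Gamma\eta G\sqrt N$.

Together with (6), the error terms total at most $8\Gamma\eta GN^3e^{-\Lambda}\le\Gamma\eta G/(30N^2)$. ∎

We now return to the true iterates. Define
$$b_n(u)=f_n(v_n+u)-f_n(v_n)-\langle\xi_n,u\rangle,\qquad r_n^{(m)}=\nabla f_n(w_n^{(m)})-\xi_n .$$
The function $b_n$ is convex, nonnegative and $2G$-Lipschitz, with $b_n(0)=0$ and $\mathbb Eb_n(sZ)=\omega_n$. The vector $r_n^{(m)}$ is a subgradient of $b_n$ at $w_n^{(m)}-v_n$. Our potential function is
$$V_n=\sum_m\Big(\|w_n^{(m)}-z_n^{(m)}-v_n\|^2+\|w_n^{(m)}-z_n^{(m)}-w^\circ\|^2\Big).$$

**Lemma 3** (Drift)**.** *Let $\mathbb E_n$ denote expectation given the first $n-1$ steps. Then*
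$$\frac1M\sum_mf_n(w_n^{(m)})-f_n(w^\circ)\le\frac{V_n-\mathbb E_nV_{n+1}}{2\eta}+\frac{\eta G^2}{2M}+\frac3{2M}\sum_mb_n\big(2z_n^{(m)}+2\eta r_n^{(m)}\big).$$

*Proof.* We drop the index $n$ and write node indices as subscripts. Let
$$u_m=w_m-v,\qquad u^\circ=w^\circ-v,\qquad y_m=u_m-z_m,\qquad h_m=2z_m+2\eta r_m.$$
Define $\boldsymbol\alpha,\mathbf b\in\mathbb R^M$ by $\alpha_m=\langle\xi,u_m\rangle$ and $\mathbf b_m=b(u_m)$. The losses of the nodes equal $\boldsymbol\alpha+\mathbf b$ up to a common constant, so $p=\pi(\boldsymbol\alpha+\mathbf b)$.

We have $V=\sum_m(\|y_m\|^2+\|y_m-u^\circ\|^2)$. By (3), one step changes $y_m$ by $-\eta g_m$ and changes $y_m-u^\circ$ by $-\eta(g_m+\xi/M)$, where
$$g_m=\mathbb 1\{J=m\}\,r_m+(p_m-q_m)\xi .$$
Since $\sum_mg_m=r_J$ and $\|r_J+\xi\|\le G$,
$$\begin{aligned}
\sum_m\big(\|g_m\|^2+\|g_m+\xi/M\|^2\big)&=2\sum_m\|g_m\|^2+\frac{\|r_J+\xi\|^2-\|r_J\|^2}M\\
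&\le4\|r_J\|^2+4G^2\|p-q\|^2+\frac{G^2}M .
\end{aligned}$$
Expanding the squares in $V_{n+1}$, and using $\sum_m(p_m-q_m)=0$ and $\sum_mz_m=0$, we get
$$\begin{aligned}
\frac{V_n-\mathbb E_nV_{n+1}}{2\eta}\ge{}&\sum_mp_m\langle r_m,2u_m-u^\circ-h_m\rangle+2\langle p-q,\boldsymbol\alpha-\zeta\rangle\\
&+\frac1M\sum_m\alpha_m-\langle\xi,u^\circ\rangle-2\eta G^2\|p-q\|^2-\frac{\eta G^2}{2M}.
\end{aligned}\tag{8}$$

The subgradient inequality, applied twice, gives
$$\langle r_m,2u_m-u^\circ-h_m\rangle\ge2\mathbf b_m-b(u^\circ)-b(h_m).$$
Next we control the selection bias. Since $p=\pi(\boldsymbol\alpha+\mathbf b)$, $q=\pi(\zeta)$ and $\mathbf b\ge0$, parts (a) and (c) of Lemma 1 give
$$\begin{aligned}
2\langle p,\mathbf b\rangle+2\langle p-q,\boldsymbol\alpha-\zeta\rangle&=2\langle q,\mathbf b\rangle+2\langle p-q,\boldsymbol\alpha+\mathbf b-\zeta\rangle\\
&\ge\frac1M\sum_m\mathbf b_m+\frac M\beta\|p-q\|^2 .
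\end{aligned}$$
By (1), $M/\beta\ge2\eta G^2$. Hence the right side of (8) is at least
$$\Big[\frac1M\sum_m(\alpha_m+\mathbf b_m)-\langle\xi,u^\circ\rangle-b(u^\circ)\Big]-\sum_mp_mb(h_m)-\frac{\eta G^2}{2M}.$$
The bracket equals $\frac1M\sum_mf_n(w_m)-f_n(w^\circ)$, and $p_m\le\frac3{2M}$. ∎

*Proof of Theorem 1.* By convexity, $b_n(2z+2\eta r)\le\frac12b_n(4z)+\frac12b_n(4\eta r)$. Lemma 2 with $\Psi(z)=b_n(4z)$ and $\Gamma=8G$ gives
$$\mathbb Eb_n(4z_n^{(m)})\le\omega_n+\frac{4\eta G^2}{15N^2}.$$

For the other term, let $c\ne0$ satisfy $\|c\|\le8\eta G$. We apply Jensen's inequality first to the part of $Z$ orthogonal to $c$, and then on the event $\gamma>0$:
$$\omega_n\ge\mathbb Eb_n\Big(\frac{\gamma sc}{\|c\|}\Big)\ge\frac12b_n\Big(\frac{3sc}{4\|c\|}\Big)\ge\frac12b_n(2c)\ge b_n(c).$$
Hence $b_n(4\eta r_n^{(m)})\le\omega_n$ always holds.

The last term in Lemma 3 therefore has expectation at most $\frac32\omega_n+\eta G^2/(5N^2)$. We sum over $n$ and use $V_1=M\|w^\circ-w_0\|^2$, $V_{N+1}\ge0$ and $M\le N$. This proves the theorem. ∎

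## IV. Optimal Routing in Deterministic Systems

In this section, we show that JHL cannot be improved by more than a logarithmic factor. We assume that the depth $K$ satisfies
$$K\ge\max\{(\tau D/G)^2,\ (G/(\tau D))^2\}. \tag{9}$$
In the lower-bound proofs, we translate and rescale so that $w_0=0$ and $G=D=1$. This leaves $\eta\tau$ unchanged and turns (9) into $K^{-1/2}\le\tau\le K^{1/2}$.

Let $\psi_{h,\theta}$ be the Huber function that vanishes at zero and whose derivative at $t$ is $ht$ truncated to $[-\theta,\theta]$. All constants hidden in $\Omega(\cdot)$ and $O(\cdot)$ below are universal.

### A. Lower Bound for All Routing Policies

**Theorem 2.** *Assume (9) and let $2\le C\le\infty$. For each statement below, there is a task in $\mathbb R^3$ satisfying Assumptions 1 and 2 on which the statement holds for all executions of local SGD with interval $C$, depth $K$ and step size $\eta\le1/\tau$.*

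*(a) Every routing policy, even one that knows the task and the entire stream, has optimization error $\Omega\big((\tau G^2D^4/K^2)^{1/3}\big)$.*

*(b) Every blind policy has optimization error $\Omega\big(\min\{(C\tau G^2D^4/K^2)^{1/3},\ GD/\sqrt K\}\big)$.*

Part (b) is the counterpart, for our loss class and arbitrary rates, of the lower bound in [4]. Part (a) also covers routers that choose the noise each node sees. The proof uses three coordinates. The first requires a large step size, the third is noisy, and the second converts the noise into a bias that averaging cannot remove.

*Proof.* An execution with interval $C\ge2$ also has interval $2$, so in part (a) we take $C=2$. Set
$$H=\frac\tau{16},\qquad\epsilon=\frac1{16}\min\{(\tau C/K^2)^{1/3},K^{-1/2}\},\qquad\psi=\psi_{H,1/8}.$$
Then $\epsilon\le\min\{H,1/8\}$. Let $x$ be a uniform sign, and let
$$f((a,y,z),x)=\frac{xz}2+\psi_{\epsilon,\epsilon}(a-1)+\psi(y)+\psi((z-y)_+)+\psi((-z-y)_+).$$
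This loss is convex. Its partial derivatives are bounded in absolute value by $\frac18,\frac38,\frac58$, so it is $1$-Lipschitz. Its Hessian trace is at most $6H\le\tau$. The minimum of $F$ is $0$, attained at $(1,0,0)$.

Let $\nu=\eta H\le1/16$ and $\chi(t)=\min\{|t|,1/(8H)\}$. From a point with $a\in[0,1]$ and $y\ge0$, one step gives
$$a'=a+\eta\epsilon(1-a),\qquad y'\ge(1-2\nu)y+\nu\chi(z),\qquad\Big|z'-z+\frac{\eta x}2\Big|\le\nu\chi(z). \tag{10}$$
In particular, all iterates have $a\in[0,1]$, $y\ge0$ and $a\le\eta\epsilon K$. Define
$$\ell=\lfloor\min\{C/2,\ 1/(\eta\tau)\}\rfloor\ge1,\qquad r=\eta\sqrt\ell/4,$$
so that $\nu\ell\le1/16$.

In part (b), we condition on the schedule. Then $a$ is deterministic, and any $\ell$ consecutive data points of a node are independent signs. By Khintchine's inequality, their sum satisfies $\mathbb E\frac\eta2|\sum_jx_j|\ge\frac\eta2\sqrt{\ell/3}\ge r$. In part (a) we have $\ell=1$, so the bound $\frac\eta2|x_j|\ge r$ holds on every sample path. For that part, we fix the sample path and omit the expectations below.

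*A block of steps.* Consider $k$ consecutive steps of one node without averaging, where $2\ell\le k<4\ell$. Index its iterates by $0,\dots,k$. The function $\chi$ is subadditive, and $\eta\ell/2\le1/(8H)$. Hence (10) gives, for $0\le i<\ell$,
$$\frac\eta2\Big|\sum_{j=i}^{i+\ell-1}x_j\Big|\le\chi(z_i)+\chi(z_{i+\ell})+\nu\sum_{j=i}^{i+\ell-1}\chi(z_j).$$
Summing over $i$ yields $\sum_{j<2\ell}\mathbb E\chi(z_j)\ge\frac{16}{17}\ell r$. Since $(1-2\nu)^k\ge1-2\nu k\ge\frac12$ and $\ell\ge k/4$, it follows from (10) that
$$\mathbb Ey_k\ge(1-2\nu k)\,\mathbb Ey_0+2\nu k\,\frac r{17},\qquad a_k\le(1-2\nu k)\,a_0+2\nu k. \tag{11}$$

*An invariant.* Call an iterate *good* if $\mathbb Ey\ge ra/17$. The initial point is good. Blocks preserve goodness by (11), and so do convex combinations. Every run of at least $C\ge2\ell$ steps can be cut into blocks. By induction, the result of every averaging operation is good.

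Every iterate therefore comes fewer than $2\ell$ steps after a good one. By (10), these steps retain at least half of $y$ and add at most $1/4$ to $a$. Thus every iterate satisfies
$$\mathbb Ey\ge\frac r{34}\Big(a-\frac14\Big).$$
This inequality is linear, so the output satisfies it too.

*The output.* If the output has $a\le1/2$, its error is at least $\epsilon/8$. Otherwise $\eta\ge1/(2\epsilon K)$ and $\mathbb Ey\ge r/136$. Since $r\le1/(8H)$, Jensen's inequality shows that the error is at least
$$\psi(r/136)=\frac H2\Big(\frac r{136}\Big)^2=\Omega(\tau\eta^2\ell).$$
Finally,
$$\tau\eta^2\ell\ge\frac14\min\{\tau C\eta^2,\ \eta\}\ge\frac14\min\Big\{\frac{\tau C}{4\epsilon^2K^2},\ \frac1{2\epsilon K}\Big\}\ge\epsilon .$$
The error is $\Omega(\epsilon)$ in both cases, which proves (b). For $C=2$, condition (9) gives $\epsilon\ge\frac1{16}(\tau/K^2)^{1/3}$, which proves (a). ∎

### B. Lower Bound for Other Local Algorithms

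One may ask whether the nodes would gain from an algorithm other than SGD. The next result covers every node whose model is a linear combination of its own $K$ gradients. The data points, query points and coefficients may be chosen with full knowledge of the task and the stream.

**Theorem 3.** *Assume (9) and $K\le N$. There is a task satisfying Assumptions 1 and 2 with the following property. With probability at least $1/2$ over $x_1,\dots,x_N$, every vector*
$$w=w_0+\sum_{i=1}^K\alpha_i\nabla f(u_i,x_{n_i}),$$
*with distinct $n_i$ and arbitrary $\alpha_i$ and $u_i$, satisfies*
$$F(w)-F(w^*)=\Omega\Big(\Big(\frac{\tau G^2D^4}{K^2\ln(eN/K)}\Big)^{1/3}\Big).$$

*Proof.* Let $x$ be uniform on $\{\pm k^{-1/2}\}^k$, where $k=\lceil c_0K\ln(eN/K)\rceil$. We use the restricted isometry property of random sign matrices [17]. For a sufficiently large universal $c_0\ge1$, with probability at least $1/2$, we have $\|\sum_i\alpha_ix_{n_i}\|\ge\|\alpha\|/2$ for all distinct $n_1,\dots,n_K$ and all $\alpha\in\mathbb R^K$.

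Set $\epsilon=\frac12(\tau/(Kk))^{1/3}$, which is at most $\frac12\min\{\tau,K^{-1/2}\}$. For $(a,z)\in\mathbb R\times\mathbb R^k$, let
$$f((a,z),x)=\tfrac12\langle x,z\rangle+\psi_{\epsilon,\epsilon}(a-1)+\psi_{\tau/(2k),\,1/(8\sqrt K)}(\|z\|).$$
This loss is convex and $1$-Lipschitz, and its Hessian trace is at most $\tau$. The minimum of $F$ is $0$, attained at $(1,0)$.

On the event above, a vector $w=(a,z)$ of the stated form satisfies
$$|a|\le\epsilon\sqrt K\|\alpha\|,\qquad\|z\|\ge\frac{\|\alpha\|}4-\frac{\|\alpha\|_1}{8\sqrt K}\ge\frac{\|\alpha\|}8 .$$
If $a\le1/2$, then $F(w)\ge\epsilon/8$. Otherwise $\|z\|\ge1/(16\epsilon\sqrt K)$. Using $\psi_{h,\theta}(t)\ge\frac12\min\{ht^2,\theta|t|\}$, we get
$$F(w)\ge\frac12\min\Big\{\frac\tau{512\,kK\epsilon^2},\ \frac1{128\,\epsilon K}\Big\}\ge\frac\epsilon{128}.\qquad∎$$

### C. The Optimal Routing Policy

We now express the results in wall-clock time. Define
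$$U^*(T):=\frac{GD}{\sqrt{\lambda T}}+\Big(\frac{\tau G^2D^4}{(\mu T)^2}\Big)^{1/3}.$$

**Theorem 4.** *Let $\mu\le\lambda\le M\mu$. Suppose that $K=\mu T$ satisfies (9) and $K\ge\max\{22,\ 3\log_2(\lambda T)\}$. Consider the tasks that satisfy Assumptions 1 and 2.*

*(a) JHL on the complete graph over $M'=\min\{M,\lceil10\lambda/\mu\rceil\}$ nodes achieves node error $O\big(U^*(T)\log^{1/3}(\lambda T)\big)$ within $T$ slots on every such task. It never averages, and its step size is at most $1/\tau$.*

*(b) For local SGD with any interval $C\ge2$ and any step size $\eta\le1/\tau$, every routing policy that is not told $\mathcal D$ has optimization error $\Omega(U^*(T))$ after $T$ slots on some such task.*

*Proof.* (a) Let $\lambda'=\min\{\lambda,M'\mu/10\}$. Then $\lambda'\ge\lambda/10$ and $\lambda'\ge M'\mu/11$. The source releases $N=\lceil\lambda'T/2\rceil$ data points at times $0,1/\lambda',2/\lambda',\dots$ and ignores the others. We have $N\ge\lambda T/20$ and $N/M'\ge\mu T/22$. Corollary 1 gives the claimed error once these points are processed, and (9) shows that its step size is at most $1/\tau$.

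All points are released by time $T/2$. By Theorem 5 below, whose proof is independent of this section, some point is unfinished at time $T$ with probability at most $20N2^{-\mu T/2}\le20/\sqrt{\lambda T}$. A node with unfinished work outputs $w_0$, whose error is at most $GD$. This adds $O(GD/\sqrt{\lambda T})$ to the bound.

(b) Theorem 2(a) gives the second term of $U^*(T)$. The first term is the classical statistical bound [18], which we verify for our class. Let $\delta=1/(4\sqrt{\lambda T})$ and $f(w,x)=xw/2+\psi_{\delta/2,1/2}(w)$, where $x$ is a sign with mean $\delta$ or $-\delta$. The curvature is at most $\delta/2\le\tau$, and the two minimizers are $-1$ and $1$. An output with the wrong sign has error at least $\delta/4$. By Pinsker's inequality, the two laws of the stream are within total variation distance $1/2$. One of the two tasks therefore has error at least $\delta/16$. The larger of the two lower bounds is $\Omega(U^*(T))$. ∎

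**Discussion:** In [1], the optimal policy concentrates or spreads the data according to the noise level. The policy of Theorem 4 spreads the data evenly over a number of nodes set only by the load. The statistical term of its error is governed by the rate $\lambda$ of the whole stream. The speed $\mu$ of a node enters through a term that decays faster in $T$.

The gap to blind routing is polynomial. Take $G=D=\tau=1$ and $\lambda=M\mu$, with $M=N^{1/4}$ and $N=\lambda T$. Without averaging during the run, JHL has error $\tilde O(N^{-1/2})$, whereas every blind policy has worst-case error $\Omega(N^{-3/8})$. By Theorem 2(b), a blind policy can match the guarantee of JHL only if it averages every $O(\log N)$ steps.

Two limits should be noted. The case $C=1$ is mini-batch SGD, and our lower bound does not cover it. Also, the comparison is a worst case over tasks with a given $\tau$. For $H$-smooth losses with $H\ll\tau$, our bound corresponds to the blind bound of [3] with an interval of order $(\tau/H)\log N$.

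## V. Extension to Stochastic Systems

Algorithm 1 is written sequentially, but disjoint pairs of nodes can work at the same time. In this section, we show that JHL sustains a constant fraction of the total processing rate under any arrival process.

### A. Stochastic System Model

Data points arrive at the source at arbitrary times, independent of their values and of the policy's randomness. The source buffers them and releases them at least $10/(M\mu)$ slots apart. A released point joins the buffers of both of its nodes. Each node serves its buffer in order of release. A point is served, for $1/\mu$ slots, once it is at the head of both buffers.

When point $n$ is served, each of its two nodes has processed exactly the earlier points that were shown to it. The iterates are therefore those of Algorithm 1, whatever the arrival times. In particular, Theorem 1 and Corollary 1 hold unchanged for the first $N$ released points.

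### B. Delay of the Routing Policy

**Theorem 5.** *On every regular pairing graph, the time $\Delta_n$ from the release of point $n$ to its completion satisfies $\mathbb P(\Delta_n\ge k/\mu)\le20\cdot2^{-k}$ for all $n$ and all $k\ge0$.*

*Proof.* Measure time in units of $1/\mu$, and condition on the release times $t_n$. Let $h_{m,n}$ be the time at which node $m$ completes its share of the first $n$ points, with $h_{m,n}=-\infty$ if it has none. Let $W_n=\sum_m2^{h_{m,n}}$. If point $n$ is shown to $A$ and $B$, it is completed at time
$$t_n'=1+\max\{t_n,\ h_{A,n-1},\ h_{B,n-1}\},$$
and $h_{A,n}=h_{B,n}=t_n'$. Each of $A$ and $B$ is uniform and independent of the earlier pairs. Bounding the maximum of the exponentials by their sum gives
$$\mathbb E2^{t_n'}\le2\cdot2^{t_n}+\frac4M\mathbb EW_{n-1},\qquad\mathbb EW_n\le\Big(1+\frac6M\Big)\mathbb EW_{n-1}+4\cdot2^{t_n}.$$
Let $y_n=2^{-t_n}\mathbb EW_{n-1}$. Then $y_1=0$ and
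$$y_{n+1}\le2^{-10/M}\big[(1+6/M)\,y_n+4\big].$$
Since $2^{10/M}\ge1+6.9/M$, induction gives $y_n\le4.5M$. Hence $\mathbb E2^{t_n'-t_n}\le20$, and Markov's inequality completes the proof. ∎

The source buffer is a single-server queue with constant service rate $M\mu/10$. With i.i.d. arrivals of mean $\lambda<M\mu/10$ per slot, it is stable and no data needs to be dropped. The routing rule does not use $\lambda$. Its parameters depend on the stream only through the number $N$ of points to be processed.

## VI. Conclusion

We determined, up to a logarithmic factor, the smallest worst-case error that any routing policy can achieve with local SGD at any averaging interval $C\ge2$, for convex Lipschitz tasks with bounded curvature. It is attained by a policy that compares two losses per data point and never synchronizes the models. Under this policy, up to about $N^{1/4}$ nodes each learn at the rate of a single machine that has processed the whole stream. We have not optimized the numerical constants or evaluated the policy empirically. It remains open whether the logarithmic factor can be removed, whether delayed loss reports suffice, and whether a similar result holds for non-convex losses.

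## References

[1] X. Fu and E. Modiano, "Optimal routing for stream learning systems," in *IEEE INFOCOM*, 2022.

[2] S. Stich, "Local SGD converges fast and communicates little," in *International Conference on Learning Representations*, 2019.

[3] B. Woodworth, K. Patel, S. Stich, Z. Dai, B. Bullins, B. McMahan, O. Shamir, and N. Srebro, "Is local SGD better than minibatch SGD?" in *International Conference on Machine Learning*, 2020.

[4] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *AISTATS*, 2022.

[5] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *ACM STOC*, 2021.

[6] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *NeurIPS*, 2022.

[7] A. F. Cooper, W. Guo, K. Pham, T. Yuan, C. F. Ruan, Y. Lu, and C. De Sa, "Coordinating distributed example orders for provably accelerated training," in *NeurIPS*, 2023.

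[8] Y. Azar, A. Broder, A. Karlin, and E. Upfal, "Balanced allocations," *SIAM Journal on Computing*, vol. 29, no. 1, pp. 180–200, 1999.

[9] Y. Peres, K. Talwar, and U. Wieder, "Graphical balanced allocations and the (1+β)-choice process," *Random Structures & Algorithms*, vol. 47, no. 4, pp. 760–775, 2015.

[10] Y. J. Cho, J. Wang, and G. Joshi, "Towards understanding biased client selection in federated learning," in *AISTATS*, 2022.

[11] R. Anil, G. Pereyra, A. Passos, R. Ormandi, G. Dahl, and G. Hinton, "Large scale distributed neural network training through online distillation," in *International Conference on Learning Representations*, 2018.

[12] P. Yue *et al.*, "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv preprint, 2023.

[13] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Conference on Learning Theory*, 2021.

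[14] G. Da Prato and A. Debussche, "Two-dimensional Navier–Stokes equations driven by a space–time white noise," *Journal of Functional Analysis*, vol. 196, no. 1, pp. 180–210, 2002.

[15] D. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, no. 1, pp. 100–118, 1975.

[16] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, no. 4, pp. 389–434, 2012.

[17] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, no. 3, pp. 253–263, 2008.

[18] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
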